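# LARGE COVARIANCE MATRIX ESTIMATION BY MULTISTAGE CONVEX RELAXATION: THE log log d STAGE BOUND IS SHARP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse positive definite covariance estimate can be computed by repeatedly reweighting an $\ell_1$ penalty in the presence of a log-determinant barrier. Wei and Zhao showed that $O(\log\log d)$ such stages, started from the identity, attain the oracle statistical rate in dimension $d$. Without the barrier, two stages suffice for strong signals. In this paper, we prove that the $\log\log d$ bound is nevertheless sharp. Consider $n$ Gaussian samples with $\log d\ll n^{1/9}$, a regularization parameter $\lambda$ equal to a large multiple of $\sqrt{\log d/n}$, and well-conditioned covariance matrices with at most $s$ nonzero entries, where $2d\le s\le d/\lambda$. If the minimum signal strength is a large fixed multiple of $\lambda$, the worst-case number of stages is of order $\log(2+\min\{1,s/n\}\log d)$. For the SCAD and MCP penalties, with $d\le n\le s$ and accurately solved subproblems, we also show that the signal strength required by $K\ge2$ stages is of exact order $(\log d)^{K/(2K-2)}/\sqrt n$. The lower bounds come from a tree of Hadamard blocks along which the barrier transports the shrinkage bias.

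***Index Terms*—** Covariance estimation, positive definiteness, majorization-minimization, oracle rate, lower bound.

## 1. INTRODUCTION

Many multivariate procedures need a covariance estimate that is both sparse and positive definite. Thresholding the sample covariance matrix (SCM) provides sparsity [1, 2], but it can destroy positive definiteness [3]. Both properties are obtained by combining an $\ell_1$ penalty with a log-determinant barrier [4] or an eigenvalue constraint [5, 6].

The $\ell_1$ penalty biases large entries, which motivates non-convex penalties such as the smoothly clipped absolute deviation (SCAD) penalty [7] and the minimax concave penalty (MCP) [8]. These are commonly handled by majorization-minimization (MM), which solves one weighted $\ell_1$ problem per stage [9, 10]. One reweighting step is enough when the initial estimate is accurate in every entry [11]. When only its Euclidean error is controlled, a contraction argument gives the oracle rate after $O(\log(\lambda\sqrt n))$ stages [10, 12]. Wei and Zhao [13] developed this approach for the barrier covariance estimator and obtained the rate $\sqrt{s/n}$ after $O(\log\log d)$ stages.

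These results are upper bounds, and for covariance estimation there is a particular reason to doubt their sharpness. The loss has no design matrix and separates over the entries. The entries interact only through the barrier, whose weight may be arbitrarily small. If the barrier is deleted, strong signals are estimated at the oracle rate after two stages.

In this paper, we show that this interaction alone can force $\log\log d$ stages. Let $\beta$ be the minimum signal strength. Under the scaling conditions of Section 4, we construct Gaussian models on which the error after $K$ stages is at least a constant multiple of
$$\lambda\sqrt s\,\big(\lambda/(C\beta)\big)^{K-1},$$
as long as this quantity exceeds $\max\{1,\sqrt{s/n}\}$. The construction applies to each penalty admitted in [13], to all barrier weights at once, and to condition numbers arbitrarily close to one. We also sharpen the upper bound of [13]. This determines the order of the number of stages and, for SCAD and MCP with $d\le n$, the order of the contraction factor. We know of no earlier lower bound on the number of stages for this estimator.

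One ingredient of the construction is that an entrywise operation can expose a large hidden eigenvalue. This effect also underlies a counterexample to one-shot covariance thresholding in sparse principal component analysis [14]. Here we make the barrier regenerate it at every stage.

## 2. PROBLEM FORMULATION

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $\mathcal N(\mathbf 0,\Sigma^*)$ vectors in $\mathbb R^d$, $d\ge3$, with SCM $S=\frac1n\sum_i(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^\top$. The problem studied in [13] is
$$\min_{X\succ0}\ \tfrac12\|X-S\|_F^2-\tau\log\det X+\sum_{i\ne j}p_\lambda(|X_{ij}|),\qquad\tau>0.\tag{1}$$
The algorithm uses the penalty only through its weight function $w=p_\lambda'$, on which we impose the conditions of [13].

**Assumption 1.** *The function $w:[0,\infty)\to[0,\lambda]$ is non-increasing and $w(0)=\lambda$. For some constants $0<c<\alpha$, we have $w(c\lambda)\ge\lambda/2$ and $w(\alpha\lambda)=0$.*

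We call the penalty *regular* if $w$ is also $L_0$-Lipschitz for some $L_0<1$. This covers the usual parameter ranges of MCP, where $w(t)=(\lambda-t/a)_+$ and $a>1$, and of SCAD, where $w(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $a>2$.

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The matrix $A_{\mathcal T}$ agrees with $A$ on $\mathcal T$ and is zero elsewhere, and $J_q$ is the $q\times q$ all-ones matrix.

## 3. OPTIMIZATION ALGORITHM

### 3.1. The Multistage Algorithm: A Brief Review

The algorithm of [13] starts from $X^{(0)}=I$. At stage $k$, it sets $\Lambda^{(k-1)}_{ij}=w(|X^{(k-1)}_{ij}|)$ for $i\neq j$ and $\Lambda^{(k-1)}_{ii}=0$, and approximately solves
$$\min_{X\succ0}\ \tfrac12\|X-S\|_F^2-\tau\log\det X+\sum_{i,j}\Lambda^{(k-1)}_{ij}|X_{ij}|.\tag{2}$$

**Definition 2.** An *$\varepsilon$-run* is a sequence of positive definite matrices with $X^{(0)}=I$ and
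$$X^{(k)}=S+R^{(k)}+\tau(X^{(k)})^{-1}-\Lambda^{(k-1)}\odot\Xi^{(k)},\tag{3}$$
where $\Xi^{(k)}$ and $R^{(k)}$ are symmetric, $\Xi^{(k)}_{ij}\in\partial|X^{(k)}_{ij}|$, and $\|R^{(k)}\|_{\max}\le\varepsilon$.

This is the stopping rule of [13], so our results do not depend on the inner solver.

### 3.2. Two Properties of the Subproblems

By (3), $X^{(k)}$ is the unique minimizer of (2) with $S+R^{(k)}$ in place of $S$. In terms of entrywise soft thresholding, (3) is equivalent to
$$X^{(k)}=\operatorname{soft}\big(S+R^{(k)}+\tau(X^{(k)})^{-1};\ \Lambda^{(k-1)}\big).\tag{4}$$
Moreover, the minimizers $X,X'$ for two inputs $(S,\Lambda)$ and $(S',\Lambda')$ satisfy
$$\|X-X'\|_F\le\|S-S'\|_F+\|\Lambda-\Lambda'\|_F.\tag{5}$$
To see this, subtract the optimality conditions, take the inner product with $X-X'$, and use the monotonicity of $X\mapsto-X^{-1}$ and of $\partial|\cdot|$.

## 4. THEORETICAL RESULTS

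### 4.1. Assumptions

Fix any $\kappa>1$. Let $\mathcal M(s,\beta)$ be the class of $d\times d$ covariance matrices that have eigenvalues in $[1/\kappa,\kappa]$ and at most $s$ nonzero entries, each of modulus at least $\beta$. Let $\mathcal S^*$ be the support of $\Sigma^*$, including the diagonal. The oracle rate is $\rho=\sqrt{s/n}$.

The constants $C,C_0,C_1,C_2\ge1$ depend only on $\alpha,c,\kappa$, and on $L_0$ when regularity is assumed. The value of $C$ may change between occurrences, and $C_0$ is sufficiently large.

**Assumption 3.** *$C_0\sqrt{\log d/n}\le\lambda\le1$, $\varepsilon\le n^{-1/2}$, and $s\ge d$.*

**Assumption 4.** *$\lambda\le n^{-4/9}$ and $2d\le s\le d/\lambda$.*

Assumption 3 is the usual tuning condition. Assumption 4 is needed only for the lower bounds. When $\lambda\asymp\sqrt{\log d/n}$, its first part holds if $\log d\ll n^{1/9}$, so $d$ may be much larger than $n$.

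### 4.2. Statistical Analysis

Our main theorem limits the speed at which the solution path can contract.

**Theorem 5.** *Suppose that Assumptions 1, 3, and 4 hold. Let $\beta\ge\lambda$ and $K\ge2$ satisfy*
$$(C_1\beta/\lambda)^{K-1}\le\lambda\sqrt{\min\{s,n\}}.\tag{6}$$
*Then there is a $\Sigma^*\in\mathcal M(s,\beta)$, with at most $C(\beta/\lambda)^2/\lambda$ nonzero entries per row, for which the following holds with probability at least $1-1/d$. For every $\tau>0$, every $\varepsilon$-run, and every $1\le k\le K$,*
$$\|X^{(k)}-\Sigma^*\|_F\ \ge\ \frac{\lambda\sqrt s}{C_1}\Big(\frac{\lambda}{C_1\beta}\Big)^{k-1}.$$

*Remark 6.* For $\lambda\asymp\sqrt{\log d/n}$, $\beta\ge(\alpha+c)\lambda$, and $\tau\le n^{-1/2}$, these models satisfy the model and tuning conditions of [13, Corollary 8]. By (6), the lower bound is at least $1/C_1$. Thus, when $s=o(n)$, the first $K$ iterates are inconsistent although the oracle rate tends to zero.

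Next, we give the matching upper bounds.

**Theorem 7.** *Suppose that Assumptions 1 and 3 hold, $\beta\ge C_0\lambda$, $\tau\le n^{-1/2}$, and $\Sigma^*\in\mathcal M(s,\beta)$. With probability at least $1-1/d$, the errors $e_K=\|X^{(K)}-\Sigma^*\|_F$ of every $\varepsilon$-run satisfy the following.*

*(a) For all $K\ge1$, $e_K\le C_2\rho+2^{1-K}\lambda\sqrt s$.*

*(b) For $K\ge2$, we have $e_K\le C_2\rho$ if $2^{K-2}\ge4\kappa\lambda\sqrt s$, or if each row of $\Sigma^*$ has at most $1/(4\kappa\lambda)$ nonzero entries.*

*(c) If the penalty is regular, $d\le n$, and $\varepsilon\le1/n$, then for all $1\le K\le d$,*
$$e_K\le C_2\rho+\lambda\sqrt s\,(2\lambda/\beta)^{K-1}.$$

Part (a) is the bound of [13], included for completeness. The row-sparse case of (b) builds on the known positive definiteness of thresholding in that regime [1, 6]. Together with Theorem 5, it shows that for $\beta\asymp\lambda$ the need for many stages begins at row sparsity of order $1/\lambda$. Part (c) matches the contraction factor in Theorem 5 up to a constant.

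Let $K^\star$ be the least $K\ge1$ such that, for every $\Sigma^*\in\mathcal M(s,\beta)$, with probability at least $2/3$ every $\varepsilon$-run has $e_K\le2C_2\rho$.

**Corollary 8.** *Suppose that Assumptions 1, 3, and 4 hold and $\tau\le n^{-1/2}$.*

*(a) If $C_0\lambda\le\beta\le B\lambda$, then, with constants that also depend on $B$,*
$$K^\star\asymp\log\big(2+\lambda\sqrt{\min\{s,n\}}\big).$$

*(b) Let the penalty be regular, $d\le n\le s$, $\varepsilon\le1/n$, and $2\le K\le d$. Put $\beta_K=\lambda(\lambda\sqrt n)^{1/(K-1)}$. Then $K^\star\le K$ if $\beta\ge C\beta_K$, and $K^\star>K$ if $\lambda\le\beta\le\beta_K/C$.*

For $\lambda\asymp\sqrt{\log d/n}$ and $s\ge n$, part (a) gives $K^\star\asymp\log\log d$. In part (b), two stages require signals of order $(\log d)/\sqrt n$, and three stages require $(\log d)^{3/4}/\sqrt n$.

The model in Theorem 5 depends on $\lambda$. A single model also defeats every data-driven choice of $\lambda$ in a range of the usual order.

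**Corollary 9.** *Use SCAD or MCP, fix $A,B\ge1$, and put $\lambda_*=C_0\sqrt{\log d/n}$. Let $n$ be large, $d\ge n$, $\log d\le n^{1/10}$, and $\varepsilon\le1/(2\sqrt n)$. There are a constant $c'>0$, independent of $n$ and $d$, and a $\Sigma^*\in\mathcal M(2d,AB\lambda_*)$ such that, with probability tending to one,*
$$\|X^{(k)}-\Sigma^*\|_F\ge(\log d)^{1/8}\sqrt{2d/n}$$
*simultaneously for all $\lambda\in[\lambda_*,A\lambda_*]$, all $\tau>0$, all $\varepsilon$-runs, and all $1\le k\le c'\log\log d$.*

*Remark 10.* These are lower bounds for the algorithm with its prescribed initialization, and they are not minimax bounds. Under the hypotheses of Theorem 7, two stages suffice if the barrier and the constraint $X\succ0$ are removed. One stage suffices if the first weights are $w(|S_{ij}|)$, in the spirit of the adaptive weights of [15]. Both facts are verified in Section 6.3.

## 5. THE COVARIANCE MODEL

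Throughout this section, the hypotheses of Theorem 5 hold with $C_1$ sufficiently large.

The variables are grouped into blocks placed on the nodes of a forest. At stage $k$, the penalty creates one negative eigenvalue for each node at level $k$, which positive definiteness must repair. The repairs from $M\asymp(\beta/\lambda)^2$ siblings add up to a Hadamard pattern that nearly cancels about half of the entries in their parent's block. These entries are then penalized at stage $k+1$, and the process repeats. The number of affected nodes falls by the factor $M$ per stage, which gives the factor $\sqrt M\asymp\beta/\lambda$ in Theorem 5.

### 5.1. Parameters

Since $w$ may be discontinuous, we first find a point at which it is stable. The argument is the covering proof of the Hardy–Littlewood maximal inequality.

**Lemma 11.** *Let $L=\max\{2,4/c\}$. There is a $\theta\in(0,c\lambda)$ such that $|w(t)-w(\theta)|\le L|t-\theta|$ for all $t\ge0$.*

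*Proof.* Extend $w$ by $\lambda$ to the negative axis. If the claim fails, each point of $[c\lambda/4,3c\lambda/4]$ lies in an open interval $(x,y)$ with $w(x)-w(y)>L(y-x)$. A minimal finite subcover splits into two families of disjoint intervals. The total drop of $w$ over each family is at most $\lambda$. Hence $Lc\lambda/2<2\lambda$, a contradiction. ∎

Put $b=(1-1/\kappa)/10$ and $H_j=(2I_4-J_4)^{\otimes j}$. The matrix $H_j$ is symmetric, with entries $\pm1$ and unit diagonal. It satisfies $H_j^2=4^jI$ and $H_j\mathbf 1=(-2)^j\mathbf 1$.

Take the least odd $j$ with $2^j\ge5760(\alpha+4)\beta/(b^2\lambda)$, and set
$$N=4^j,\quad H=H_j,\quad\hat H=H/\sqrt N,\quad u=\mathbf 1/\sqrt N,\quad P_\pm=(J_N\pm H)/2.$$
Then $\hat H^2=I$ and $\hat Hu=-u$. Since $\operatorname{tr}\hat H=\sqrt N$, the $+1$ eigenspace of $\hat H$ has dimension $M=(N+\sqrt N)/2\le N-2$.

We have $\sqrt N\le C\beta/\lambda$, so (6) gives $N^4\lambda\le(C/C_1)^8\lambda^9n^4$. Using $\lambda^9n^4\le1$ and (6) again, we obtain
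$$N^2\sqrt\lambda\le b,\qquad M^{K-1}\le\lambda^2s/(12\cdot48^2).\tag{7}$$
We can therefore choose $q=2\cdot4^{j'}$, $j'\ge0$, so that $m=Nq$ satisfies $12\le m\lambda<48$. Define
$$\Pi=J_q/q,\qquad F=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes H_{j'},\qquad\sigma=\frac{\sqrt N}{m},\qquad\mu=\frac{b^2\sigma}{120}.$$
The matrix $F$ has entries $\pm1$ and unit diagonal, with $F\Pi=0$ and $\|F\|=\sqrt{2q}$. It lets us set the signs and sizes of entries without affecting the range of $\Pi$. The entries of $\hat H\otimes\Pi$ are $\pm\sigma$. Our choices give
$$\mu\ge(\alpha+4)\beta\ge(\alpha+4)\lambda,\qquad\lambda/\sigma\le b^2/480.\tag{8}$$

### 5.2. The Matrix

Take $T=\lfloor s/(12m^2M^{K-1})\rfloor$ complete $M$-ary trees, with leaves at level $1$ and roots at level $K$. By (7), $T\ge1$. Write $\ell(v)$ for the level of node $v$. The number $n_k=TM^{K-k}$ of nodes at level $k$ satisfies
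$$\sqrt{n_k}\ \ge\ \gamma_k:=\lambda\sqrt s\,M^{-(k-1)/2}/240.\tag{9}$$

Each node $v$ carries a copy of $\mathbb R^N$, with copies $u_v$ and $\hat H_v$ of $u$ and $\hat H$. For each non-leaf node, choose an orthonormal basis of the $+1$ eigenspace in its copy, and assign one basis vector $h_v$ to each child $v$. Thus $h_v$ lies in the copy belonging to the parent of $v$, and all the vectors $u_v,h_v$ are orthonormal.

Set $a_1=b^2$. For numbers $a_2,\dots,a_K\in[b^2/60,b^2]$ chosen in Section 5.3, define
$$\Sigma^*=I+Y\otimes\Pi+G\otimes F,\qquad Y=-\sum_va_{\ell(v)}\hat H_v+b\sum_{v\text{ not a root}}(u_vh_v^\top+h_vu_v^\top).$$
The nonzero $N\times N$ blocks of the symmetric matrix $G$ are listed in Table 1. The last column defines the nonzero $m\times m$ blocks of a matrix $W^{(1)}$ used below.

**Table 1.** Blocks of $G$ and $W^{(1)}$.

| Block | $G$ | $W^{(1)}/\lambda$ |
|---|---|---|
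| diagonal, level $1$ | $\sigma P_+$ | $P_-\otimes J_q+P_+\otimes F-I_m$ |
| diagonal, level $2$ | $\mu P_++(\theta+\lambda)P_-$ | $I_N\otimes J_q+(J_N-I_N)\otimes F-I_m$ |
| diagonal, level $\ge3$ | $\mu P_++\theta P_-$ | $-H\otimes J_q+I_m$ |
| parent–child | $\sigma J_N$ | $J_N\otimes F$ |

There are at most $2TM^{K-1}$ nodes, which use at most $s/(6m)\le\lambda s\le d$ coordinates. On the remaining coordinates, $\Sigma^*$ is the identity. Each node accounts for at most three nonzero blocks, so $|\mathcal S^*|\le s/2+d\le s$. Each row has at most $(M+2)m\le C(\beta/\lambda)^2/\lambda$ nonzero entries.

The entries of $G$ lie in $[0,\sigma]$, and each row has at most $N^2$ nonzero entries. Hence
$$\|G\otimes F\|\le N^2\sigma\sqrt{2q}=N^2\sqrt{2/m}\le b.\tag{10}$$
Also $\|Y\|\le b+b^2$, and the two tensor terms act on orthogonal subspaces. Thus $\|\Sigma^*-I\|\le2b$, and the spectrum of $\Sigma^*$ lies in $[1/\kappa,\kappa]\cap[0.8,1.2]$.

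Call a position in a diagonal block a *trigger* if the corresponding entry of $H$ is $-1$. Since $a_\ell\sigma\ge2\mu$ and $\theta+\lambda\le\mu$, the off-diagonal entries of $\Sigma^*$ in the listed blocks are as follows:

- Triggers are at least $\mu$.
- The other entries of non-leaf diagonal blocks are at most $-\mu$.
- All remaining entries have the sign of the corresponding entry of $F$ and modulus at least $(1-b)\sigma\ge\mu$.

Therefore $\Sigma^*\in\mathcal M(s,\beta)$.

### 5.3. The Noiseless Solution Path

For $2\le k\le K$, let $W^{(k)}$ equal $w(\theta)P_-\otimes J_q$ on the diagonal blocks at level $k$, and zero elsewhere. Every $W^{(k)}$, including $W^{(1)}$, has zero diagonal. Split $\Sigma^*-W^{(k)}$ into its positive and negative parts:
$$\Sigma^*-W^{(k)}=\bar X^{(k)}-\bar Z^{(k)},\qquad\bar X^{(k)},\bar Z^{(k)}\succeq0,\qquad\bar X^{(k)}\bar Z^{(k)}=0.\tag{11}$$
Put $\bar X^{(0)}=I$. The next lemma shows that these matrices are the iterates obtained when $S=\Sigma^*$ and the barrier is replaced by the constraint $X\succeq0$.

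**Lemma 12.** *The numbers $a_2,\dots,a_K$ can be chosen so that, for $1\le k\le K$:*

*(a) The kernel of $\bar X^{(k)}$ has dimension $n_k$, and its other eigenvalues are at least $1/2$.*

*(b) $\bar X^{(k)}$ and $W^{(k)}$ vanish outside $\mathcal S^*$.*

*(c) For off-diagonal $(i,j)\in\mathcal S^*$, we have $|\bar X^{(k)}_{ij}|=\theta$ at the triggers of level $k+1$, and $|\bar X^{(k)}_{ij}|\ge(\alpha+1)\lambda$ otherwise. Moreover,*
$$W^{(k)}_{ij}=w(|\bar X^{(k-1)}_{ij}|)\operatorname{sign}(\bar X^{(k)}_{ij}).$$

*Proof.* We ignore the padding coordinates, on which $\bar X^{(k)}$ is the identity.

*Step 1: the spectrum.* The matrix $\Sigma^*-W^{(k)}$ preserves the range of $I\otimes\Pi$ and its orthogonal complement. On the complement, the terms containing $J_q$ or $\Pi$ vanish. Since $\lambda\le\sigma$, the bound (10) also applies to the $F$ terms of $W^{(1)}$. All eigenvalues on the complement are therefore at least $1-2b-\lambda\ge1/2$.

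On the range of $I\otimes\Pi$, use $qP_-=\frac m2(uu^\top-\hat H/\sqrt N)$ to write the matrix as
$$I+Y-t_k\sum_{\ell(v)=k}u_vu_v^\top+O^{(k)}.\tag{12}$$
Here $t_1=m\lambda/2$ and $t_k=mw(\theta)/2$ for $k\ge2$, so $3\le t_k<24$. The matrix $O^{(k)}$ is block diagonal and does not depend on the $a_\ell$. Each of its blocks is a combination of $I$ and $\hat H$ that depends only on $k$ and the level. From the definition of $W^{(k)}$ and (8), $\|O^{(k)}\|\le2\lambda/\sigma\le0.01$.

It follows that (12) preserves each plane $\operatorname{span}(u_v,h_v)$, each line $\operatorname{span}(u_v)$ with $v$ a root, and their common orthogonal complement. Outside the planes or lines with $\ell(v)=k$, its eigenvalues are at least $1-2b-0.01\ge1/2$.

For $\ell(v)=k<K$, the matrix on the plane is
$$\begin{pmatrix}-\phi&b\\b&\psi\end{pmatrix},\qquad1.9\le\phi\le23.1,\quad0.9\le\psi\le1.1.$$
One eigenvalue is at least $\psi$. The other is $-\nu$, with $\nu\in[\phi,\phi+b]\subset[1,24]$ and eigenvector $(\psi+\nu,-b)^\top$. The negative part has $uu$ entry in $[0,24]$, $uh$ entry in $[-b,0]$, and $hh$ entry
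$$\zeta_k=\frac{\nu b^2}{(\psi+\nu)^2+b^2}\in\Big[\frac{b^2}{30},\frac{b^2}{3}\Big].$$
For $k=K$, each root line has one eigenvalue, which lies in $[-24,-1]$. This proves (a). Each negative eigenvector is supported on a node and, if there is one, its parent. This proves (b).

*Step 2: the cancellation.* The number $\zeta_k$ is a continuous function of $a_k$ and $a_{k+1}$ alone. For fixed $a_k$, the map $a_{k+1}\mapsto\zeta_k/2$ sends $[b^2/60,b^2]$ into itself. By the intermediate value theorem, we can choose successively
$$a_{k+1}=\zeta_k/2,\qquad k=1,\dots,K-1.$$
The children of a node at level $k+1$ together contribute $\zeta_k\sum_vh_vh_v^\top=a_{k+1}(I+\hat H)$ to the negative part of (12). This cancels the term $-a_{k+1}\hat H$ of $Y$. The diagonal block of $\Sigma^*+\bar Z^{(k)}$ at such a node $v'$ is thus
$$I_m+a_{k+1}I_N\otimes\Pi+G_{v'v'}\otimes F.\tag{13}$$

*Step 3: the entries.* We now read off $\bar X^{(k)}=\Sigma^*+\bar Z^{(k)}-W^{(k)}$.

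In (13), triggers have modulus $\theta+\lambda$ if $k=1$, and $\theta$ if $k\ge2$. The other off-diagonal entries have modulus at least $\mu$, since $a_{k+1}/q\ge2\mu$. The sign pattern is $I_N\otimes J_q+(J_N-I_N)\otimes F$. For $k=1$, subtracting $W^{(1)}$ reduces each off-diagonal modulus by exactly $\lambda$ and preserves the signs. For $k\ge2$, $W^{(k)}$ vanishes on this block.

In all other diagonal blocks, the entries of $\bar Z^{(k)}$ have modulus at most $24/m\le2\lambda$. There $\bar X^{(k)}$ has the signs of $\Sigma^*$ and moduli at least $\mu-3\lambda$.

In parent–child blocks, $\Sigma^*+\bar Z^{(k)}$ differs from $\sigma J_N\otimes F$ by at most $b\sigma$ per entry. There $\bar X^{(k)}$ has the signs of $J_N\otimes F$ and moduli at least $\mu-\lambda$.

By (8), the claims about moduli follow. For $k=1$, the signs just found are those in Table 1. For $k\ge2$, the only nonzero weights $w(|\bar X^{(k-1)}_{ij}|)$ on the support equal $w(\theta)$ and occur at the triggers of level $k$, where $\bar X^{(k)}$ is positive. This proves (c). ∎

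## 6. PROOFS OF THE MAIN RESULTS

### 6.1. The Sampling Error

**Lemma 13.** *Suppose that $\log d\le n$ and $\|\Sigma^*\|\le\kappa$. Let $\mathcal T$ be a fixed set of at most $s'$ positions, where $s'\ge d$. Each of the bounds*
$$\|S-\Sigma^*\|_{\max}\le C\sqrt{\log d/n},\qquad\|(S-\Sigma^*)_{\mathcal T}\|_F\le C\sqrt{s'/n}$$
*holds with probability at least $1-d^{-4}$.*

*Proof.* The matrix $nS$ is Wishart with $n-1$ degrees of freedom. For $\|V\|_F=1$, the variable $n\langle V,S-\mathbb ES\rangle$ is a sum of $n-1$ independent centered Gaussian quadratic forms, each with sub-exponential norm at most $C$.

Consider a set of at most $r=\lceil\log d\rceil$ positions. Apply Bernstein's inequality [16, Theorem 2.8.1] on a $1/2$-net, of size at most $5^r$, of the unit matrices supported on that set. Since $\mathbb ES-\Sigma^*=-\Sigma^*/n$, the restriction of $S-\Sigma^*$ to the set has Frobenius norm at most $C\sqrt{\log d/n}$ with probability at least $1-d^{-6}$. Apply this to all singletons, and to a partition of $\mathcal T$ into at most $\min\{d^2,2s'/r\}$ such sets. ∎

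Put $E^{(k)}=S-\Sigma^*+R^{(k)}$ and $\lambda_0=\min\{c,1\}\lambda/4$. By Lemma 13 and Assumption 3, there is an event $\mathcal E$ of probability at least $1-2d^{-4}$, depending only on $S$, on which every $\varepsilon$-run satisfies
$$\|E^{(k)}\|_{\max}+2\kappa/\sqrt n\le\lambda_0,\qquad\|E^{(k)}_{\mathcal S^*}\|_F\le C\rho.\tag{14}$$
The same bounds hold for $S-\Sigma^*$. We work on $\mathcal E$ from now on.

### 6.2. Proof of Theorem 5

Take the model of Section 5 and let $D^{(k)}=X^{(k)}-\bar X^{(k)}$, so that $D^{(0)}=0$. Omitting the stage index, (3) and (11) give
$$D=(\tau X^{-1}-\bar Z)+(E-\Lambda\odot\Xi+W).$$
We bound the inner product of each bracket with $D$.

*The barrier.* Let $\bar X^\dagger$ be the pseudoinverse of $\bar X$. Expanding $\|X^{-1/2}\bar X^{1/2}-X^{1/2}(\bar X^\dagger)^{1/2}\|_F^2\ge0$ gives
$$\langle X^{-1},\bar X\rangle\ge2(d-n_k)-\langle\bar X^\dagger,X\rangle=d-n_k-\langle\bar X^\dagger,D\rangle.$$
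Also $\langle\bar Z,D\rangle=\langle\bar Z,X\rangle\ge0$ and $\|\bar X^\dagger\|_F\le2\sqrt d$. Therefore
$$\langle\tau X^{-1}-\bar Z,D\rangle\le\tau n_k+2\tau\sqrt d\,\|D\|_F.$$

*The support.* For off-diagonal $(i,j)\in\mathcal S^*$, we have
$$\big|\Lambda^{(k-1)}_{ij}-w(|\bar X^{(k-1)}_{ij}|)\big|\le L|D^{(k-1)}_{ij}|.$$
For $k=1$, both sides vanish. For $k\ge2$, use Lemma 11 if $|\bar X^{(k-1)}_{ij}|=\theta$. Otherwise $|\bar X^{(k-1)}_{ij}|\ge(\alpha+1)\lambda$, and a nonzero weight requires $|D^{(k-1)}_{ij}|>\lambda$. Lemma 12(c) and the monotonicity of $\partial|\cdot|$ now yield
$$(E-\Lambda\odot\Xi+W)_{ij}D_{ij}\le\big(|E_{ij}|+L|D^{(k-1)}_{ij}|\big)|D_{ij}|.$$
This also holds on the diagonal, where $\Lambda$ and $W$ vanish.

*Outside the support.* Here $\bar X_{ij}=W_{ij}=0$, so the same product is at most $(|E_{ij}|-\Lambda_{ij})|D_{ij}|$. By (14), this is nonpositive unless $|D^{(k-1)}_{ij}|>c\lambda$. In either case it is at most $L|D^{(k-1)}_{ij}||D_{ij}|$.

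Combining these estimates and solving the resulting quadratic inequality gives
$$\|D^{(k)}\|_F\le C\rho+L\|D^{(k-1)}\|_F+2\tau\sqrt d+\sqrt{\tau n_k}.$$
Since $n_k\le d/m$ and $n_k\le s/m^2$, we have $n_k^2/d\le s/m^3\le s\lambda^3\le\rho^2$. Hence $\sqrt{\tau n_k}\le\tau\sqrt d+n_k/\sqrt d\le\tau\sqrt d+\rho$. As $L\ge2$, iteration gives
$$\|D^{(k)}\|_F\le L^k(C\rho+3\tau\sqrt d).\tag{15}$$
By (6), (9), and $\sqrt M\le C\beta/\lambda$, a large $C_1$ ensures that
$$C\rho\le\gamma_k/(60L^k),\qquad1\le k\le K,\tag{16}$$
for the constants in (14) and (15). We distinguish two cases.

*Small barrier: $\tau\sqrt d\le\gamma_k/(15L^k)$.* Restricting to the kernel of $\bar X^{(k)}$ shows that $\|\bar X^{(k)}-\Sigma^*\|_F\ge0.8\sqrt{n_k}\ge0.8\gamma_k$. By (15) and (16), $\|X^{(k)}-\Sigma^*\|_F\ge\gamma_k/2$.

*Large barrier: $\tau\sqrt d>\gamma_k/(15L^k)$.* The diagonal of (3) gives
$$X_{ii}-\Sigma^*_{ii}-E_{ii}=\tau(X^{-1})_{ii}\ge\tau/X_{ii}.$$
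Either $X_{ii}\le2$ or $X_{ii}-\Sigma^*_{ii}\ge0.8$. Thus $|X_{ii}-\Sigma^*_{ii}|+|E_{ii}|\ge\min\{\tau,1\}/2$ for every $i$. Since $\sqrt d\ge\gamma_k$,
$$\|X^{(k)}-\Sigma^*\|_F\ge\tfrac12\min\{\tau,1\}\sqrt d-C\rho\ge\gamma_k/(60L^k).$$

In both cases the error is at least $\lambda\sqrt s\,(L\sqrt M)^{-(k-1)}/(14400L)$. The theorem follows because $\sqrt M\le C\beta/\lambda$. ∎

### 6.3. Proof of Theorem 7

*Part (a).* We follow the contraction argument of [10, 12, 13]. Put
$$\tilde E^{(k)}=E^{(k)}+\tau(\Sigma^*)^{-1},\qquad\mathcal F_k=\{(i,j)\notin\mathcal S^*:|X^{(k)}_{ij}|>c\lambda\}.$$
By (14), $\|\tilde E^{(k)}\|_{\max}\le\lambda_0$ and $\|\tilde E^{(k)}_{\mathcal S^*}\|_F\le C\rho$. Write (3) as
$$X-\Sigma^*=\tilde E+\tau\big(X^{-1}-(\Sigma^*)^{-1}\big)-\Lambda\odot\Xi,$$
and take the inner product with $X-\Sigma^*$. The barrier contribution is nonpositive. So is the remaining contribution of each position outside $\mathcal S^*\cup\mathcal F_{k-1}$, where the weight is at least $\lambda/2$. Hence
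$$e_k\le C\rho+\|\Lambda^{(k-1)}_{\mathcal S^*}\|_F+\|\tilde E^{(k)}_{\mathcal F_{k-1}}\|_F.\tag{17}$$
In particular, $e_1\le C\rho+\lambda\sqrt s$. For $k\ge2$, a nonzero weight on the support requires an entrywise error of at least $\beta-\alpha\lambda\ge\beta/2$. Therefore
$$\|\Lambda^{(k-1)}_{\mathcal S^*}\|_F\le\frac{2\lambda}\beta e_{k-1},\qquad\|\tilde E^{(k)}_{\mathcal F_{k-1}}\|_F\le\frac{\lambda_0}{c\lambda}e_{k-1}\le\frac{e_{k-1}}4.\tag{18}$$
Thus $e_k\le C\rho+e_{k-1}/2$, which proves (a). As $C_0$ is large, it also gives $e_k\le2\lambda\sqrt s$ for all $k\ge1$.

*Part (b).* Suppose that $X^{(k)}\succeq I/(2\kappa)$ for some $k\ge1$. By (14), the argument of the soft threshold in (4) is within $\lambda_0$ of $\Sigma^*$ in every entry. Then $|X^{(k)}_{ij}|\ge\beta-2\lambda\ge\alpha\lambda$ on the support, and $\mathcal F_k=\emptyset$. By (17), $e_{k+1}\le C\rho$, and the recursion in (a) keeps all later errors below $2C\rho$.

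Now let $2^{K-2}\ge4\kappa\lambda\sqrt s$. Part (a) bounds both $e_{K-1}$ and $e_K$ by $C\rho+1/(4\kappa)$. If $C\rho\le1/(4\kappa)$, then $X^{(K-1)}\succeq I/(2\kappa)$ and the preceding paragraph applies. Otherwise $e_K\le2C\rho$ directly.

In the row-sparse case, let $\mathcal K$ be the set of symmetric matrices supported on $\mathcal S^*$ with $\|X-\Sigma^*\|_{\max}\le2\lambda$. Bounding the spectral norm by row sums gives $X\succeq I/(2\kappa)$ on $\mathcal K$. By (14), the right side of (4) with $k=1$ maps $\mathcal K$ continuously into itself. Brouwer's theorem provides a fixed point, which equals $X^{(1)}$ by uniqueness. Hence $X^{(1)}\succeq I/(2\kappa)$, as required.

The same argument verifies Remark 10. The weights computed from $S$, or from a first stage without the barrier and constraint, vanish on $\mathcal S^*$ and are at least $\lambda/2$ elsewhere. The last two terms of (17) then vanish.

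*Part (c).* We must remove the factor $1/4$ in (18), which arises because $\mathcal F_k$ depends on the noise. We show that $\mathcal F_k$ is essentially contained in a deterministic set of size $O(s)$.

Let $\hat X^{(k)}(S)$ be the run with $\varepsilon=0$. By (5), regularity, and induction,
$$\|\hat X^{(k)}(S)-\hat X^{(k)}(S')\|_F\le\frac{\|S-S'\|_F}{1-L_0},\qquad\|X^{(k)}-\hat X^{(k)}(S)\|_F\le\frac{\varepsilon d}{1-L_0}\le C\rho.\tag{19}$$
The last step uses $\varepsilon d\le d/n\le\sqrt{d/n}\le\rho$.

Write $S=n^{-1}(\Sigma^*)^{1/2}U^\top U(\Sigma^*)^{1/2}$, where $U$ is an $(n-1)\times d$ standard Gaussian matrix. Since $d\le n$, we have $\|U\|\le5\sqrt n$ except with probability $e^{-9n/2}\le d^{-4}$. Let $\pi$ be the Euclidean projection onto this convex set. By (19), each entry of $\hat X^{(k)}(S(\pi U))$ is a $C/\sqrt n$-Lipschitz function of $U$. Denote its mean by $\omega^{(k)}_{ij}$.

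A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ [17, Theorem 5.6]. Hence, except with probability $2d^{-4}$,
$$|\hat X^{(k)}_{ij}-\omega^{(k)}_{ij}|\le c\lambda/8\qquad\text{for all }i,j\text{ and }k\le d.\tag{20}$$

Define the deterministic sets $\mathcal T_k=\{(i,j)\notin\mathcal S^*:|\omega^{(k)}_{ij}|>c\lambda/4\}$. With positive probability, both (20) and $\|\hat X^{(k)}-\Sigma^*\|_F\le2\lambda\sqrt s$ hold. This forces $|\mathcal T_k|\le256s/c^2$. The entries of $R^{(k+1)}+\tau(\Sigma^*)^{-1}$ have modulus at most $(1+\kappa)/\sqrt n$, so Lemma 13 gives $\|\tilde E^{(k+1)}_{\mathcal T_k}\|_F\le C\rho$ for all $k\le d$, except with probability $d^{-3}$.

On $\mathcal F_k\setminus\mathcal T_k$, (20) implies $|X^{(k)}_{ij}-\hat X^{(k)}_{ij}|>c\lambda/2\ge|\tilde E^{(k+1)}_{ij}|$. By (19), these positions also contribute at most $C\rho$. Thus $\|\tilde E^{(k+1)}_{\mathcal F_k}\|_F\le C\rho$, and (17) becomes
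$$e_{k+1}\le C\rho+(2\lambda/\beta)e_k.$$
Iterating proves (c). The total failure probability is at most $4d^{-4}+d^{-3}\le1/d$. ∎

### 6.4. Proofs of the Corollaries

*Proof of Corollary 8.* Put $\Gamma=\lambda\sqrt{\min\{s,n\}}$ and $C'=3C_1^2C_2$. If $K\ge2$ and $(C'\beta/\lambda)^{K-1}\le\Gamma$, Theorem 5 gives a model on which, with probability at least $2/3$, the first $K$ errors are all at least $3C_2\rho$. Hence $K^\star>K$. Together with $K^\star\ge1$, this proves both lower bounds. The upper bound in (a) follows from Theorem 7(a) when $s\ge n$, and from Theorem 7(b) when $s<n$. The upper bound in (b) follows from Theorem 7(c). ∎

*Proof of Corollary 9.* Cover $[\lambda_*,A\lambda_*]$ by a grid of spacing at most $1/(4\sqrt n)$ with $g=O(\sqrt{\log d})$ points. Put $d'=\lfloor d/g\rfloor$ and $K=\lfloor c'\log\log d\rfloor$, with $c'$ so small that $(C_1AB)^K\le(\log d)^{1/10}$.

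For each grid point, apply Theorem 5 with dimension $d'$, sparsity $2d'$, signal strength $AB\lambda_*$, and tolerance $n^{-1/2}$. Its hypotheses hold for large $n$, since $\lambda_*\sqrt{\min\{2d',n\}}\gtrsim(\log d)^{1/4}$. Let $\Sigma^*$ be the direct sum of these $g$ models, padded with an identity matrix. With probability at least $1-g/d'-d^{-4}$, all $g$ conclusions hold and $\|S-\Sigma^*\|_{\max}+\varepsilon\le\lambda_*$.

On this event every run is block diagonal. Indeed, by induction the weights between different summands equal $\lambda$, so the direct sum of the blockwise minimizers satisfies (3), and uniqueness applies.

For SCAD and MCP, $w(t)$ is $2$-Lipschitz in $\lambda$. Replacing $\lambda$ by the nearest grid point therefore changes the residual in (3) by at most $1/(2\sqrt n)$ per entry. The corresponding block of the run is thus an $n^{-1/2}$-run for that grid point. By Theorem 5, its error at each stage $k\le K$ is at least a constant multiple of $(\log d)^{1/4-1/10}\sqrt{d/n}$, which exceeds the stated bound for large $n$. ∎

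## 7. CONCLUSION

In this paper, we have shown that the $\log\log d$ stage bound of [13] cannot be improved for the algorithm started from the identity, and that positive definiteness is the cause. Under our scaling assumptions, we have determined the order of the number of stages. For regular penalties with $d\le n\le s$ and accurate subproblem solutions, we have also determined the signal strength that a given number of stages requires. The constants in the construction are large, so the examples are asymptotic and do not describe typical behavior in moderate dimensions. Whether Theorem 7(c) extends to $d\gg n$ remains open.
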